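# Tight Regret of ε-Greedy for Adversarial Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the worst-case regret of plain ε-greedy for contextual bandits with i.i.d. contexts and costs chosen by an oblivious adversary. With $K$ actions, $T$ rounds and $N$ policies, where $N\ge T\ge 3K^2\log N$, the best exploration rate gives regret
$$\Theta\Big((KT)^{2/3}\big(\log N\cdot\log\tfrac{T}{K^2\log N}\big)^{1/3}\Big).$$
Thus the standard algorithm for stochastic costs withstands adversarial costs with no added perturbation and no access to the context distribution. Relative to its stochastic rate it loses $K^{1/3}$ and a logarithmic factor, and both losses are real. They disappear if each observed cost $c$ is recorded as a random bit of mean $(1+c)/2$. The regret is then $O(T^{2/3}(K\log N)^{1/3})$, the bound that Banihashem et al. (NeurIPS 2023) obtained by hallucinating one-hot costs on simulated contexts.

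## 1 Introduction

In the *contextual bandits problem*, a learner repeatedly sees a context, picks one of $K$ actions, and observes the cost of that action only. It competes with the best of $N$ policies. Since $N$ may be huge, one wants algorithms that reach the policy class only through an empirical risk minimization (ERM) oracle.

The simplest such algorithm is ε-greedy. It occasionally plays a uniformly random action and logs the result. In all other rounds it follows the policy that looks best on the log. For stochastic costs, Langford and Zhang [10] showed that this approach has regret $O(T^{2/3}(K\log N)^{1/3})$.

For adversarial costs and i.i.d. contexts, a separate family of algorithms was developed. These draw extra contexts from the context distribution and attach random, "hallucinated" costs to them. Rakhlin and Sridharan [13] obtained regret of order $T^{3/4}$ in this way, and Syrgkanis et al. [14] obtained $O((KT)^{2/3}(\log N)^{1/3})$. Banihashem, Hajiaghayi, Shin and Springer [2] reached the rate of Langford and Zhang by making the hallucinated vectors *one-hot*. Their introduction gives the usual reason for a separate theory: stochastic methods estimate an environment, and an adversary does not provide one.

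Their hallucination, however, has a familiar shape. With probability $\gamma$, it puts a value of order $K/\gamma$ on one uniformly random action. Apart from a random sign, this is what an exploration round contributes to the cost estimate of ε-greedy. This leads to our question.

> Does the sampling noise of ε-greedy already do the work of the one-hot hallucinations? If so, how much is lost by adding no noise at all?

### 1.1 Our contribution and techniques

**Theorem 1 (Informal).** *Let the contexts be i.i.d. from an unknown distribution, and let the cost functions be arbitrary but fixed in advance. If $N\ge T\ge3K^2\log N$, optimally tuned ε-greedy has worst-case regret*
$$\Theta\Big((KT)^{2/3}\big(\log N\cdot\log\tfrac{T}{K^2\log N}\big)^{1/3}\Big).$$
*If it records a Bernoulli$((1+c)/2)$ bit in place of each observed cost $c$, its regret is $O(T^{2/3}(K\log N)^{1/3})$.*

The formal result, Theorem 5, is tight for every exploration rate and every tie-breaking rule of the oracle. Only the lower bound needs $N\ge T$.

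For a concrete comparison, take $N=T$ and $K=T^\alpha$. Plain ε-greedy can achieve sublinear regret if and only if $\alpha<1/2$, which is the range covered by [14]. With noisier records it achieves sublinear regret for every $\alpha<1$, which is the range covered by [2].

An adversary who knows the log can force linear regret on ε-greedy, so some obliviousness is necessary. It is no longer needed if the extra noise is redrawn in each round. That variant has regret $O(T^{2/3}(K\log N)^{1/3})$ against adaptive adversaries, even ones that see future contexts (Theorem 6). The best published bound we know for an unknown context distribution is $O((KT)^{2/3}(\log N)^{1/3}\log^{4/3}T)$, due to Buzaglo and Hazan [6].

**Techniques.** We read the coin that decides whether a round explores as a Rademacher sign. The instability of the leader is then bounded by a weighted form of the one-hot Rademacher average of [2]. This noise protects a context–action pair only against cost levels that have occurred there before, so we integrate over cost levels and charge each level for its early appearances.

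The lower bound exploits the same weakness. It steers the leader through $\lfloor K/2\rfloor$ fresh pairs of actions, and within each pair it keeps the leader nearly tied at logarithmically many scales at once.

### 1.2 Related work

**Adversarial contextual bandits.** Exp4 [1] has regret $O(\sqrt{KT\log N})$ but enumerates the policies. Given sampling access to the context distribution, Banihashem and Hajiaghayi [3] recently matched this up to a logarithm against oblivious adversaries, using polynomially many oracle calls per round. Our bounds do not compete with that rate, which uniform exploration cannot reach. Without sampling access, Wu et al. [17] obtained a $T^{4/5}$ rate, later improved in [6]. The bandit algorithm of [6] is ε-greedy with fresh Gaussian noise added to the log, and it is the closest to ours.

**Sampling as perturbation.** Without contexts, it is known that randomly deleting data can stabilize the leader. Van Erven et al. [15] apply dropout independently to each expert. Li and Tewari [11] subsample whole rounds and obtain regret polynomial in the number of experts. Devroye et al. [7] bound regret by counting leader changes under random-walk noise. In our problem, each record is shared by many policies, and the dependence on $N$ has to be logarithmic.

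**Stability of perturbed leaders.** We use the decomposition of Kalai and Vempala [9]. Buzaglo and Hazan [6] bound the disagreement of near-leaders on past contexts by a Rademacher average, and then transfer the bound to new contexts. Lemma 7 is a weighted counterpart of their first step for subsampling. Section 4.3 follows their outline, with sample compression [12] in place of their Gaussian change of measure. Summing current mass divided by past mass is the coverage argument of Xie et al. [18], also used in [4, 16]. Redrawing noise to handle adaptivity is standard [8].

## 2 Preliminaries

### 2.1 Notation and problem setup

Let $K\ge2$, and let $\Pi$ be a class of at most $N$ policies $\pi:\mathcal X\to[K]$, where $N\ge2$. We write $d=\log N$ for the natural logarithm. All functions are measurable, and asymptotic notation hides only absolute constants.

The contexts $x_1,\dots,x_T$ are i.i.d. from an unknown distribution $\mathcal D$. In round $t$ the learner sees $x_t$, plays $\hat y_t$, and observes the entry $c_t(\hat y_t)$ of a vector $c_t\in[0,1]^K$. Its regret is
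$$\mathrm{Reg}=\sum_{t=1}^T c_t(\hat y_t)-\min_{\pi\in\Pi}\sum_{t=1}^T c_t(\pi(x_t)).$$
An *oblivious* adversary fixes functions $c_t(x,a)$ before play and sets $c_t(a)=c_t(x_t,a)$.

For $z=(x,a)$, let $\chi_z(\pi)=\mathbf 1[\pi(x)=a]$. A *record* is a pair $(z,w)$ with weight $w\in[-1,1]$. A *log* is a list of records ordered by round, and its *score* is the function $L=\sum w\chi_z$ on $\Pi$. The ERM oracle is any fixed map from logs to minimizers of their score. We call its output the *leader*. In particular, tie-breaking does not look at the current context.

### 2.2 Leader based algorithms

Consider a log with score $L$ and leader $\hat\pi$. Define
$$B(z,u)=\mathbf 1[\hat\pi\text{ does not minimize }L+u\chi_z].$$
Write $u\preceq w$ if $0<u\le w$ or $w\le u<0$. The *instability* caused by a new record $(z,w)$ is
$$\delta:=L(\hat\pi)+w\chi_z(\hat\pi)-\min(L+w\chi_z)=\int_{u\preceq w}B(z,u)\,du.\tag{1}$$
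The equality holds because, as $w$ moves away from zero, $\delta$ vanishes while $\hat\pi$ remains a minimizer and then grows with slope one in $|w|$.

We also use the maximal form of Bernstein's inequality. It follows from Bernstein's moment generating function bound and [5, Corollary 2.6].

**Lemma 2.** *For each $\pi\in\Pi$, let $(Y_s(\pi))_s$ be martingale differences with $|Y_s(\pi)|\le\kappa$, whose conditional variances sum to at most $V$. Then $\mathbb E\max_\pi\sum_sY_s(\pi)\le\sqrt{2Vd}+\kappa d/3$.*

## 3 Contextual Bandits Algorithms

We denote the exploration rate by $\gamma$, and put
$$r=\gamma/K,\qquad n=rT.$$

**Plain ε-greedy.** We study the usual randomized exploration schedule. (Epoch-Greedy [10] uses a deterministic one.) A baseline $\beta\in[0,1]$ lets us cover both importance-weighted costs ($\beta=0$, as in [2]) and importance-weighted rewards ($\beta=1$). We omit the importance weight $1/r$, which does not affect the leader.

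> **Algorithm 1 (ε-greedy).** Start with an empty log. In round $t$:
> 1. Let $\pi_t$ be the leader of the log, and observe $x_t$.
> 2. Draw $e_t\sim\mathrm{Bernoulli}(\gamma)$ and a uniform action $a_t$.
> 3. If $e_t=0$, play $\pi_t(x_t)$. If $e_t=1$, play $a_t$ and append the record $((x_t,a_t),\,c_t(a_t)-\beta)$.

Let $\mathrm{Reg}^\circ$ be the regret of the actions $\pi_t(x_t)$, so that $|\mathbb E\,\mathrm{Reg}-\mathbb E\,\mathrm{Reg}^\circ|\le\gamma T$. Let $L_t$ be the score after round $t$, and let $\delta_t=L_t(\pi_t)-\min L_t$. Put $\bar L(\pi)=r\sum_t(c_t(\pi(x_t))-\beta)$.

Round $t$ adds $r(c_t(\pi_t(x_t))-\beta)$ to the score of $\pi_t$ in conditional expectation. Telescoping therefore gives the identity
$$r\,\mathbb E\,\mathrm{Reg}^\circ=\sum_t\mathbb E\,\delta_t+\mathbb E\big[\min L_T-\min\bar L\big].\tag{2}$$

**Noisy ε-greedy.** This is Algorithm 1 with the recorded weight replaced by a Bernoulli$((1+c_t(a_t))/2)$ bit. In effect, half of its records are unit costs on random actions, that is, unsigned one-hot vectors.

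**Redrawing the noise.** Both algorithms fail if the adversary knows $\pi_t$. Take the constant policies 1 and 2, and give cost zero only to the action of the non-leader. For $\gamma\le1/2$ the learner pays at least $3T/4$ in expectation, while one policy pays at most $T/2$. The next variant avoids this by redrawing the unit-cost records.

> **Algorithm 2 (padded ε-greedy).** Let $\gamma\le1/3$ and $\theta=\gamma/(1-\gamma)$. In round $t$:
> 1. For each earlier non-exploring round $s$, independently with probability $\theta$, form a temporary record $((x_s,a),1)$ with a fresh uniform action $a$. Call these records the *padding*.
> 2. Let $\pi_t$ be the leader of the log together with the padding.
> 3. Play as in Algorithm 1. If $e_t=1$, append $((x_t,a_t),w_t)$ with $w_t\sim\mathrm{Bernoulli}(c_t(a_t))$.

## 4 Analysis

We state the results first and then prove them. Throughout,
$$\ell=\log\Big(e+\frac{\gamma T}{K^2d}\Big).$$

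**Theorem 3.** *For every $\beta\in[0,1]$, every $0<\gamma\le1/2$ and every oblivious adversary, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}\le\gamma T+15K\sqrt{Td\ell/\gamma}.$$

The matching construction has three parameters: $G$ pairs of actions, $J$ scales, and $b$ free bits per scale.

**Theorem 4.** *There is an absolute constant $J_0$ such that the following holds for $\beta=0$ and $\gamma\le1/2$. Let $1\le G\le K/2$, $b\ge1$ and $J\ge J_0$ be integers with $n\ge2^{10J}Gb$. Then there is an oblivious instance with at most $G2^{(b+1)J}$ policies on which Algorithm 1, with any ERM oracle, has*
$$\mathbb E\,\mathrm{Reg}^\circ=\Omega\big(J\sqrt{nGb}/r\big).$$

The constant $J_0$ is large, and we make no attempt to optimize it.

Fix an ERM oracle for each class. Let $R(\gamma)$ be the supremum of the expected regret of Algorithm 1 over all context distributions, classes of at most $N$ policies, and oblivious adversaries. Theorems 3 and 4 give our main result.

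**Theorem 5.** *Let $\beta=0$ and $N\ge T$. For every $\gamma\in(0,1]$,*
$$R(\gamma)=\Theta\Big(\min\Big\{T,\ \gamma T+K\sqrt{Td\ell/\gamma}\Big\}\Big).\tag{3}$$
*Consequently, if $T\ge3K^2d$, then*
$$\inf_\gamma R(\gamma)=\Theta\Big((KT)^{2/3}\big(d\log\tfrac{T}{K^2d}\big)^{1/3}\Big).$$

Appendix A supplies the choice of parameters. Appendix B shows that (3) also holds for rewards ($\beta=1$) once $\gamma T$ exceeds a constant multiple of $K^4d$.

Finally, unsigned one-hot noise removes both extra factors.

**Theorem 6.** *Let $0<\gamma\le1/3$.*

*(i) Suppose $c_t$ may depend on all of $x_1,\dots,x_T$ and on the learner's random choices in rounds before $t$. Then Algorithm 2 satisfies $\mathbb E\,\mathrm{Reg}\le19\gamma T+45\sqrt{KTd/\gamma}$.*

*(ii) Suppose $c_t$ may depend on all of $x_1,\dots,x_T$, but not on the learner's random choices. Then noisy ε-greedy with exploration rate $2\gamma$ satisfies $\mathbb E\,\mathrm{Reg}\le20\gamma T+45\sqrt{KTd/\gamma}$.*

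*With $\gamma=\min\{1/3,(Kd/T)^{1/3}\}$, both algorithms have expected regret $O(T^{2/3}(Kd)^{1/3})$.*

In (ii), one valid tie-breaking rule keeps the leader until a new record raises its score. With this rule, the expected number of oracle calls over the whole run is at most $1+2(T/K)^{2/3}d^{1/3}$.

### 4.1 Proof of Theorem 3

The following lemma bounds the instability at the logged records by a one-hot Rademacher average.

**Lemma 7.** *Let $\omega_s=(z_s,w_s)$ be finitely many independent random records. Insert each into a fixed log independently with probability $\theta\le1/2$. Let $B^{-s}$ be the function $B$ of the resulting log with $\omega_s$ withheld. Then, for every bounded function $h\ge0$,*
$$\theta\sum_s\mathbb E\int_{u\preceq w_s}h(z_s,u)B^{-s}(z_s,u)\,du\le2\sqrt{Vd}+\frac{\|h\|_\infty d}{3},$$
*where*
$$V=\theta\max_\pi\sum_s\mathbb E\Big[\chi_{z_s}(\pi)\int_{u\preceq w_s}h(z_s,u)^2\,du\Big].$$

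*Proof.* Draw independent $Z_s\sim\mathrm{Bernoulli}(2\theta)$ and uniform signs $\varepsilon_s$. Insert $\omega_s$ exactly when $Z_s=1$ and $\varepsilon_s=-\operatorname{sgn}(w_s)$, where $\operatorname{sgn}(0)=1$. The insertion indicators have the required law and are independent of the records. Let $\hat\pi$ be the leader, and put $\phi_s=\int_{u\preceq w_s}h(z_s,u)\,du$.

Fix $s$. Let $\pi^-$ and $\pi^+$ be the leaders with $\omega_s$ withheld and inserted, respectively. Averaging over $Z_s$ and $\varepsilon_s$ gives
$$\mathbb E[Z_s\varepsilon_s\phi_s\chi_{z_s}(\hat\pi)]=\theta\,\mathbb E[\phi_s\Delta_s],\qquad \Delta_s=\operatorname{sgn}(w_s)\big(\chi_{z_s}(\pi^-)-\chi_{z_s}(\pi^+)\big).$$

We claim that $\Delta_s\ge B^{-s}(z_s,u)$ for every $u\preceq w_s$. We may assume $w_s\ne0$. Let $L$ be the score with $\omega_s$ withheld. Adding the optimality inequalities of $\pi^-$ and $\pi^+$ shows that $\Delta_s\in\{0,1\}$. If $\Delta_s=0$, then $\pi^-$ minimizes both $L$ and $L+w_s\chi_{z_s}$. It then minimizes their convex combination $L+u\chi_{z_s}$, so $B^{-s}(z_s,u)=0$. This proves the claim.

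Summing over $s$, the left side of the lemma is at most
$$\mathbb E\max_\pi\sum_sZ_s\varepsilon_s\phi_s\chi_{z_s}(\pi).$$
Since $|w_s|\le1$, we have $\phi_s\le\|h\|_\infty$ and $\phi_s^2\le\int_{u\preceq w_s}h(z_s,u)^2du$. For each $\pi$, the summands are independent and centered, with total variance at most $2V$. Lemma 2 finishes the proof. ∎

We now prove Theorem 3. All integrals below are over $(x,a,u)\in\mathcal X\times[K]\times[-\beta,1-\beta]$, with the product of $\mathcal D$, counting measure and Lebesgue measure. This space has mass $K$. For each $\pi$, the part where $\chi_z(\pi)=1$ has mass one. Define
$$p_t(z,u)=r\,\mathbf 1[u\preceq c_t(x,a)-\beta],\qquad\Lambda_t=\sum_{s<t}p_s.$$
Let $B_t$ be the function $B$ of the log before round $t$, and let $\bar B_t=\mathbb EB_t$. The record of round $t$ is independent of that log, so (1) gives
$$\mathbb E\,\delta_t=\int p_t\bar B_t.\tag{4}$$

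**From withheld records to the full log.** Fix $(z,u)$, and let
$$W=\sum_{s<t}p_s\frac{1-e_s}{1-\gamma}.$$
Then $\mathbb EW=\Lambda_t$, $\operatorname{Var}W\le r\Lambda_t$, and $\mathbb E[B_tW]=\sum_{s<t}p_s\,\mathbb EB_t^{-s}$. By Cauchy–Schwarz,
$$\mathbb E[B_tW]\ge\Lambda_t\bar B_t-\sqrt{r\Lambda_t\bar B_t}\ge\tfrac12(\Lambda_t\bar B_t-r).$$
Multiply by $h$, integrate, and apply Lemma 7 with $\theta=\gamma$. This yields
$$\int h\Lambda_t\bar B_t\le4\sqrt{d\max_\pi\int\chi_z(\pi)h^2\Lambda_t}+\frac23\|h\|_\infty d+r\int h.\tag{5}$$

**Choosing the weights.** Put $m=n/K$ and $\rho=m/d$, so that $\ell=\log(e+\rho)$. If $\rho<1$, the claimed bound exceeds $T$, so assume $\rho\ge1$. Set
$$\lambda=\sqrt{md/\ell},\qquad\Gamma=K\lambda\ell=\sqrt{nKd\ell},\qquad h_t=\frac{p_t}{\max\{\lambda,\Lambda_t\}}.$$
Since $d\ge\log2$ and $\rho\ge1$, we have $\lambda\ge0.6>r$.

Let $H_t=\int h_t\mathbf 1[\Lambda_t\le m]$. Using $v\le2\log(1+v)$ for $v\in[0,1]$, we get
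$$h_t\le\frac{2p_t}{\lambda+\Lambda_t}\le4\log\frac{\lambda+\Lambda_{t+1}}{\lambda+\Lambda_t}.$$
This telescopes at each point, so
$$\sum_tH_t\le4K\log\Big(1+\frac{m+r}{\lambda}\Big)\le4K\log\big(2+\sqrt{\rho\ell}\big)\le4K\ell.\tag{6}$$
The last step uses $\ell\le1+\rho$, which gives $\sqrt{\rho\ell}\le\rho+1/2$.

We have $h_t^2\Lambda_t\le rh_t$ everywhere, and $h_t\le r/m$ where $\Lambda_t>m$. Hence
$$\max_\pi\int\chi_z(\pi)h_t^2\Lambda_t\le r\Big(H_t+\frac rm\Big),\qquad\int h_t\le H_t+\frac{Kr}{m},\qquad\|h_t\|_\infty\le\frac r\lambda.$$
Also $p_t\le h_t\Lambda_t+p_t\mathbf 1[\Lambda_t<\lambda]$, and the last term sums over $t$ to at most $\lambda+r$ at each point. Combine these facts with (4), (5) and (6). Using Cauchy–Schwarz over $t$ and $Tr/m=K$, we obtain
$$\sum_t\mathbb E\,\delta_t\le4\sqrt{5nKd\ell}+\frac{2nd}{3\lambda}+r(4K\ell+K^2)+K(\lambda+r).$$
The four terms are at most $9\Gamma$, $\frac23\Gamma$, $\frac52\Gamma$ and $2\Gamma$. For the third we used $rK\le1/2$ and $\Gamma\ge0.6K\ell$. Their sum is at most $15\Gamma$.

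Finally, $\mathbb E[L_T\mid x_1,\dots,x_T]=\bar L$, so the last term of (2) is nonpositive by Jensen's inequality. Therefore $\mathbb E\,\mathrm{Reg}\le\gamma T+15\Gamma/r$, which is the claim. ∎

### 4.2 Proof of Theorem 4

By (2), it is enough to make the total instability much larger than the final estimation error. Put
$$M=\lfloor T/(24G)\rfloor,\qquad\mu=rM/4.$$
For large $J_0$, the hypothesis gives
$$\mu\ge n/(192G)\ge2^{8J}bJ.\tag{7}$$

**Contexts.** A context consists of one of four equally likely regions, together with an independent uniform $y\in[0,1)$. The regions are called *queue*, *exit*, *clock* and *cells*. The first two will select a pair of actions, the clock will select a partition, and ties will occur in the cells.

**Policies.** Let $\tau\in[0,1)$ be a multiple of $2^{-J}$. Its binary expansion splits $[0,\tau)$ into at most $J$ dyadic intervals of decreasing length. Divide each interval into $b$ equal cells.

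A policy is a triple $(g,\tau,\sigma)$. Here $g\in[G]$ is its *group*, and we call $2g-1$ and $2g$ the *left* and *right* actions of that group. The vector $\sigma$ assigns left or right to each cell of $\tau$. The policy acts as follows.

| Region | Action of $(g,\tau,\sigma)$ at $y$ |
|---|---|
| queue | $1$ if $y<g/G$, and $2$ otherwise |
| exit | $g$ |
| clock | left if $y<\tau$, and right otherwise |
| cells | as specified by $\sigma$ if $y<\tau$, and left otherwise |

Each group has at most $2^{(b+1)J}$ policies.

**Costs.** All costs not specified here are zero. In the first $8GM$ rounds, action 1 costs one in the queue region. Then come $G$ phases of $16M$ rounds each. In phase $g$, left and right refer to group $g$.

1. In the first $M$ rounds of the phase, left costs $y$ in the clock region.
2. The next $M$ rounds are *active*, and we index them by $\xi=0,1/M,\dots,1-1/M$. Right costs one in the clock region. Both left and right cost $\mathbf 1[y\le\xi]$ in the cells region.
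3. From the end of these active rounds until time $T$, action $g$ costs one in the exit region.

**Lemma 8.** *Fix an active round $t$ of phase $g$, with index $\xi$. With probability at least $1-1/\mu$, every minimizer of $L_{t-1}$ lies in group $g$ and satisfies $|\tau-\xi|<2^{1-J}$.*

*Proof.* Let $P_{g'}$ be the score in the queue and exit regions, which is common to all policies of group $g'$. Let $Y$ be the total weight recorded so far in the clock and cells regions during phase $g$. Then $\mathbb EY\le4\mu$. Policies of group $g$ have score at most $P_g+Y$, and policies of group $g'$ have score at least $P_{g'}$.

Let $k=|g'-g|\ge1$. The queue scores of the two groups differ by a count of mean $8k\mu$, which is charged to the later group. If $g'>g$, both exit scores are zero. If $g'<g$, the exit score of $g'$ is a count with mean between $15k\mu$ and $16k\mu$.

In both cases, $P_{g'}-P_g-Y$ is a sum of independent variables in $[-1,1]$, one per round. It has mean at least $3k\mu$ and variance at most $28k\mu$. By Bernstein's inequality, it is positive except with probability $e^{-\Omega(k\mu)}$. Summing over $g'$, all minimizers lie in group $g$ except with probability $e^{-\Omega(\mu)}$.

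Within group $g$, all policies have the same expected score in the cells region. The expected clock score is
$$\mu\tau^2/2+\mu\xi(1-\tau)=\tfrac\mu2(\tau-\xi)^2+\mu(\xi-\xi^2/2).$$
The combined clock and cells score of a policy is a sum of independent $[0,1]$ variables with total mean at most $3\mu$. By Bernstein's inequality and (7), all these scores are within $\mu4^{-J}/2$ of their means, except with probability
$$2^{(b+1)J}\cdot2\exp(-\mu16^{-J}/32)\le2e^{-\sqrt\mu/64}.$$
Some grid point lies within $2^{-J}$ of $\xi$. On the event above, a minimizer therefore has $(\tau-\xi)^2\le3\cdot4^{-J}$. For large $J_0$, the two failure probabilities total at most $1/\mu$. ∎

**Ties at each scale.** Fix an active round as in Lemma 8. Call $j\in[J-3]$ *available* if $\xi$ lies in the middle half of $[(2i+1)2^{-j},(2i+2)2^{-j})$ for some integer $i$. On the event of Lemma 8, the leader's $\tau$ lies in this same interval. Its decomposition of $[0,\tau)$ then contains
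$$I_j=[2i\,2^{-j},(2i+1)2^{-j}).$$
The intervals $I_j$ for different available $j$ are disjoint.

Let $Q$ be one of the $b$ cells of $I_j$. Let $X_Q$ be the weight recorded so far in $Q$ on left, minus the weight recorded there on right. It is a sum of independent symmetric variables in $\{-1,0,1\}$. At most $2M2^{-j}$ of them can be nonzero, each with probability at most $r2^{-j}/(2b)\le1/2$. Thus
$$\operatorname{Var}X_Q\le v_j:=4\mu4^{-j}/b,\qquad1\le v_j\le\mu.$$

Each summand has a nonnegative characteristic function. By Fourier inversion, zero is a most likely value of $X_Q$. Chebyshev's inequality then gives
$$\mathbb P(X_Q=0)\ge\frac{3/4}{4\sqrt{v_j}+1}\ge\frac{3}{20\sqrt{v_j}}.$$
Since $\mu\ge400$, we have $1/\mu\le1/(20\sqrt{v_j})$. So with probability at least $1/(10\sqrt{v_j})$, both $X_Q=0$ and the event of Lemma 8 hold.

In that case, flipping the leader's choice on $Q$ gives another minimizer. With conditional probability $r2^{-j}/(4b)$, round $t$ records a unit cost in $Q$ on the leader's action, and then $\delta_t=1$. The cells are disjoint, so their contributions add. Each available scale therefore contributes at least
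$$b\cdot\frac{r2^{-j}}{4b}\cdot\frac1{10\sqrt{v_j}}=\frac r{80}\sqrt{\frac b\mu}$$
to $\mathbb E\,\delta_t$.

**Summing.** Scale $j$ is available on $2^{j-1}$ intervals of length $2^{-j-1}$. As $M\ge2^J$, these contain at least $M/8$ active rounds in each phase. Since $\delta_t\ge0$ in every round,
$$\sum_t\mathbb E\,\delta_t\ge G(J-3)\sqrt{\mu b}/160.$$

The logarithm of the class size is at most $d_0=2GbJ$. By Lemma 2 and (7), the last term of (2) is at least
$$-\sqrt{2nd_0}-d_0/3\ge-29G\sqrt{\mu bJ}.$$
For large $J_0$, identity (2) now gives $r\,\mathbb E\,\mathrm{Reg}^\circ\ge GJ\sqrt{\mu b}/320=\Omega(J\sqrt{nGb})$. ∎

### 4.3 Proof of Theorem 6

We show that Algorithm 2 satisfies
$$\mathbb E\,\mathrm{Reg}^\circ\le18\gamma T+45\sqrt{dT/r}.\tag{8}$$
This gives (i). For (ii), condition on all contexts and costs, and fix $t$. The noisy log and the padded log each contain every earlier round independently with probability $2\gamma$. In both, a record has a uniform action $a$ and a bit of mean $(1+c_s(a))/2$. So $\pi_t$ has the same law under the two algorithms, and (8) gives (ii) as well.

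We may assume $d\le n$, since otherwise (8) is trivial.

**Reduction to ties.** Let $L_t$ be the score of the unpadded log. Let $F_t$ be the score of the padding in round $t$, and draw $F_{T+1}$ by the same rule. Let $U_t$ be the set of contexts on which two minimizers of $L_{t-1}+F_t$ disagree. Put $\Phi_t=\mathbb E\min(L_{t-1}+F_t)$.

Extend the padded log of round $t$ as follows. If the round explores, add its record. Otherwise, with probability $\theta$, add a padding record at $x_t$. The resulting score has the law of $L_t+F_{t+1}$, because $c_t$ does not depend on the padding coins of round $t$.

The extension puts unit weight on $(x_t,\pi_t(x_t))$ with conditional probability $r(1+c_t(\pi_t(x_t)))$. Scores are integers, so this raises the minimum by one unless $x_t\in U_t$. Hence
$$\Phi_{t+1}-\Phi_t\ge r+r\,\mathbb E\,c_t(\pi_t(x_t))-2r\,\mathbb P(x_t\in U_t).$$
We have $\Phi_1=0$. Evaluating $F_{T+1}$ at a minimizer of $L_T$ gives $\Phi_{T+1}\le\mathbb E\min L_T+rT$. Sum over $t$, and apply Lemma 2 to $L_T(\pi)-r\sum_tc_t(\pi(x_t))$. This gives
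$$\mathbb E\,\mathrm{Reg}^\circ\le2\sum_t\mathbb P(x_t\in U_t)+2\sqrt{dT/r}.\tag{9}$$

**Ties at past contexts.** Fix $t\ge2$. Call a round $s<t$ *idle* if it did not explore and is not in the padding of round $t$. Let $S_t$ be the set of idle rounds, and let $I_t=|\{s\in S_t:x_s\in U_t\}|$.

Condition on everything before this padding is drawn, and apply Lemma 7 to the padding with $h=1$. For $0<u\le1$, we have $B((x,a),u)=1$ exactly when $a$ is the leader's action and two minimizers disagree at $x$. The left side of the lemma is thus at least $(\theta/K)\mathbb EI_t$, while $V\le\theta(t-1)/K$. Since $\theta\ge\gamma$,
$$\frac{\mathbb EI_t}{t-1}\le2\sqrt{y_t}+\frac{y_t}3,\qquad y_t:=\frac d{r(t-1)}.\tag{10}$$

**Ties at the current context.** The adversary affects the sets $U_t$ only through one bit per exploration round. Condition on the exploration coins, exploration actions and padding choices of all rounds. These are independent of the contexts. Let $k$ be the number of exploration rounds, and let $k_t$ be the number before round $t$.

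For $v\in\{0,1\}^k$, let $U_t^v$ be the set that $U_t$ would be if the recorded bits were $v$. It depends only on the first $k_t$ bits and on the contexts of the non-idle rounds before $t$. We use two elementary facts:

- If $X\sim\mathrm{Bernoulli}(q)$, then $\mathbb Ee^{q/2-X}\le1$ and $\mathbb Ee^{X-2q}\le1$.
- If each of $2^k$ variables $Y_v$ satisfies $\mathbb Ee^{Y_v}\le1$, then $\mathbb E\max_vY_v\le k$.

First condition also on the non-idle contexts before $t$. The idle contexts remain i.i.d., and there are at most $2^{k_t}$ fixed candidates for $U_t$. The two facts give
$$\mathbb E\big[\tfrac12|S_t|\,\mathcal D(U_t)-I_t\big]\le\mathbb Ek_t=\gamma(t-1).$$
The expected number of non-idle rounds is $2\gamma(t-1)$. Together with (10) and $\mathcal D(U_t)\le1$, this yields
$$\mathbb E\,\mathcal D(U_t)\le5\sqrt{y_t}+4\gamma.$$

Now drop the conditioning on contexts. For fixed $v$, the set $U_t^v$ is determined by $x_1,\dots,x_{t-1}$. Hence $\exp\sum_t(\mathbf 1[x_t\in U_t^v]-2\mathcal D(U_t^v))$ has expectation at most one. Taking the maximum over $v$ gives
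$$\sum_t\mathbb P(x_t\in U_t)\le2\sum_t\mathbb E\,\mathcal D(U_t)+\gamma T\le2+20\sqrt{dT/r}+9\gamma T.$$
Substituting into (9) and using $\sqrt{dT/r}\ge2$ proves (8). ∎

## 5 Conclusion

Against an oblivious adversary, the exploration noise of ε-greedy replaces hallucinated costs at a price of $(K\log\frac{T}{K^2\log N})^{1/3}$ in regret. The price arises because the adversary can keep a context–action pair free of noise until that pair matters. Recording noisier costs prevents this.

Our analysis of plain ε-greedy relies on the independence of the logged records. It does not cover the variant that also logs exploitation rounds with their own importance weights. We also leave open the sharp rate for classes with fewer than $T$ policies, and for the reward baseline outside the range of Appendix B.

## A Proof of Theorem 5

Consider an instance in which action 1 costs zero, all other actions cost one, and $\Pi$ contains the constant policy 1. It shows that $R(\gamma)\ge\gamma T/2$. This settles (3) for $\gamma>1/2$, so assume $\gamma\le1/2$. The upper bound follows from Theorem 3 and $R(\gamma)\le T$.

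On any instance, $\mathbb E\,\mathrm{Reg}^\circ\le R(\gamma)+\gamma T\le3R(\gamma)$. So Theorem 4 lower bounds $R(\gamma)$ whenever its class has at most $N$ policies. This holds if $b\le d/(2J)$, because then $2^{bJ}\le\sqrt N$, and the hypothesis of Theorem 4 gives $(G2^J)^2\le Kn\le T\le N$.

Let $n_0=2^{10J_0}$, with $J_0$ an integer. There are three cases.

**Case 1: $n\ge n_0Kd$.** Take
$$G=\lfloor K/2\rfloor,\qquad J=\Big\lfloor\tfrac1{10}\log_2\tfrac n{Kd}\Big\rfloor,\qquad b=\lfloor d/(2J)\rfloor.$$
Then $J\ge J_0$, $J=\Theta(\ell)$ and $n\ge2^{10J}Gb$. Since $d\ge\log T$, we have $J\le d/6$, and so $b\ge d/(4J)$. Theorem 4 gives
$$R(\gamma)=\Omega\big(\sqrt{nKd\ell}/r\big)=\Omega\big(K\sqrt{Td\ell/\gamma}\big).$$

**Case 2: $n_0\le n<n_0Kd$.** Here $d\ge\log n_0\ge6J_0$. Take $J=J_0$ and
$$G=\min\{\lfloor K/2\rfloor,\lfloor n/n_0\rfloor\},\qquad b=\min\{\lfloor d/(2J_0)\rfloor,\lfloor n/(n_0G)\rfloor\}.$$
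If $b=\lfloor n/(n_0G)\rfloor$, then $Gb\ge n/(2n_0)$. Otherwise $n\ge2n_0G$, which forces $G=\lfloor K/2\rfloor$ and $Gb\ge Kd/(12J_0)$. Either way $Gb=\Omega(n)$, and Theorem 4 gives $R(\gamma)=\Omega(n/r)=\Omega(T)$.

**Case 3: $n<n_0$.** Use a single context and the constant policies 1 and 2. In instance $i\in\{1,2\}$, action $i$ costs zero and all others cost one. With probability $(1-2r)^T\ge e^{-4n_0}$, neither action 1 nor action 2 is ever explored. On this event the learner plays identically in the two instances, and each of its actions costs one in at least one of them. Hence $R(\gamma)\ge e^{-4n_0}T/2$.

These cases, together with $R(\gamma)\ge\gamma T/2$, prove (3).

To optimize over $\gamma$, let $A=T/(K^2d)\ge3$ and $f(v)=\sqrt{\log(e+v)/v}$. Then (3) reads
$$R(\gamma)/T=\Theta(\min\{1,\gamma+f(\gamma A)\}).$$
The function $f$ is decreasing. At $\gamma^*=((\log A)/A)^{1/3}<1$, we have $f(\gamma^*A)=\Theta(\gamma^*)$. Therefore $\inf_\gamma R(\gamma)=\Theta(\gamma^*T)$, as claimed. ∎

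## B The lower bound for rewards

Let $\beta=1$, $N\ge T$ and $\gamma T\ge n_0K^4d$. We prove (3) in this setting. As before, we may assume $\gamma\le1/2$, and only the lower bound needs proof.

Use the parameters of Case 1, with the contexts, policies and schedule of Section 4.2. Then $\mu\ge G^2$. Each cost is one minus a reward, so the recorded weight is minus the reward. The nonzero rewards are as follows.

- **Queue.** Action 2 earns one during the first $8GM$ rounds.
- **Exit.** Action $g$ earns one from the start of phase 1 through the last active round of phase $g$.
- **Clock.** In phase $g$, right earns $y$ in the first $M$ rounds, and left earns one in the active rounds.
- **Cells.** In the active rounds of phase $g$, both left and right earn $\mathbf 1[y\le\xi]$.

We check Lemma 8 at an active round of phase $g$. Let $P_{g'}$ be the recorded queue and exit reward of group $g'$. Let $Y_{g'}$ be the total clock and cells reward recorded so far in phase $g'$. Every policy of group $g$ beats every policy of group $g'$ if $P_g-P_{g'}-Y_{g'}>0$.

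With $k=|g-g'|$, this variable has mean at least $3k\mu$ and variance $O(G\mu)$. By Bernstein's inequality, the probability that some such comparison fails is at most
$$2\sum_{k\ge1}e^{-\Omega(k^2\mu/G)}=e^{-\Omega(\sqrt\mu)}.$$
The expected clock score is $-\mu(1-\tau^2)/2-\mu\xi\tau$. This is again $\frac\mu2(\tau-\xi)^2$ plus a term independent of $\tau$, so the rest of the proof of Lemma 8 applies.

The variables $X_Q$ have the same law as before. When $X_Q=0$, a record in $Q$ on the action of the pair that the leader does *not* play has weight $-1$, and it gives $\delta_t=1$. Such a record again has probability $r2^{-j}/(4b)$. The summation in Section 4.2 and Case 1 of Appendix A are therefore unchanged, and (3) follows. ∎
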